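# On Stability of the MPEC Feasible Set: A Topological Normal Cone and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study constraints $F(x)\in D$, where $F\in C^1(\mathbb R^n,\mathbb R^m)$ and $D\subset\mathbb R^m$ is an arbitrary topological manifold of codimension $k$. Stability means that all finite-parameter families of $C^1$-small perturbations have locally trivial feasible sets. We introduce a topological normal cone to $D$ and a corresponding constraint qualification, TMFC. It is always necessary for stability. It is also sufficient if the rank of $DF$ at the point considered is at most $k+2$ or at most $n-2$. For $n\ge m+2$, stability and TMFC are both equivalent to all perturbed feasible sets being $(n-k)$-manifolds near that point. Some restriction is unavoidable: for every value $n-k\ge3$ there is a Lipschitz graph $D$ for which sufficiency fails at rank $n$, and for this $D$ no normal cone of any kind characterizes stability.

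**Keywords**: Equilibrium constraints, Stability, Constraint qualification, Normal cone, Topological manifolds.

## 1 Introduction

The object of this paper is the feasible set
$$M[F]:=\{x\in\mathbb R^n\mid F(x)\in D\},\qquad F\in C^1(\mathbb R^n,\mathbb R^m).$$

**Assumption A** *The set $D\subset\mathbb R^m$ is a topological manifold without boundary, of dimension $m-k$, where $k\le n$.*

We put $d:=n-k$. No Lipschitz property, stratification or local flatness of $D$ is required. Complementarity constraints (MPCC) correspond to $D=\{(a,b)\in\mathbb R^2\mid\min\{a,b\}=0\}^k$. Equilibrium constraints (MPEC) $F_2(x)\in S(F_1(x))$ are covered for every maximal monotone $S$, by Minty's parametrization of its graph. So is every continuous equation $G(x)=0$, with $D=\operatorname{gph}G$ and $F(x)=(x,0)$.

We use the uniform $C^1$-distance on $\mathbb R^n$. A *family* $(F_t)_{t\in T}$ is indexed by an open subset $T$ of a Euclidean space, with $F_t(x)$ and $DF_t(x)$ continuous in $(t,x)$. Its *total set* over an open set $V\subset\mathbb R^n$ is
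$$\mathcal M:=\{(t,x)\in T\times V\mid F_t(x)\in D\}.$$

**Definition 1.1 (Stability, persistent manifold)** Let $\bar x\in M[F]$.

$M[F]$ is *stable* at $\bar x$ if there are an open neighborhood $V$ of $\bar x$ and a $C^1$-neighborhood $U$ of $F$ with the following property. For every family in $U$ and every $(t_0,x_0)\in\mathcal M$ there is an open embedding
$$T_0\times W\to\mathcal M,\qquad (t,w)\mapsto(t,h_t(w)),\qquad h_{t_0}=\mathrm{id},$$
where $T_0$ is an open neighborhood of $t_0$ and $W$ is an open neighborhood of $x_0$ in $M[F_{t_0}]$.

$M[F]$ is a *persistent manifold* at $\bar x$ if there are such neighborhoods $V$ and $U$ for which $M[\tilde F]\cap V$ is a topological $d$-manifold for all $\tilde F\in U$.

In nonlinear programming, topological stability is characterized by the Mangasarian-Fromovitz Constraint Qualification [9], and hence by metric regularity. Jongen, Rückmann and Shikhman [11] found that this breaks down for MPCC, where the limiting normal cone is too small to detect instability. They proposed a Mangasarian-Fromovitz Condition (MFC) and proved stability under a stronger version of it. They also observed that the stable sets in their examples were manifolds. Definition 1.1 is a parametric variant of their notion of stability; see Corollary 3.1 and Remark 4.1 for a comparison.

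Their work raises two general questions. Is there a normal cone which does for stability what the limiting normal cone does for metric regularity? And is stability the same thing as remaining a manifold?

Limiting normals are limits of vectors $-\nabla\varphi(y)$, where $y$ is a local minimizer of $\varphi$ on $D$. We replace minimizers by critical points in a topological sense. Call a set $\Omega$ *aspherical at* $y$ if, for each $i\ge-1$, every neighborhood $O$ of $y$ contains a neighborhood $O'$ such that every map $\mathbb S^i\to\Omega\cap O'$ extends to a map $\mathbb B^{i+1}\to\Omega\cap O$. For $i=-1$ this means $\Omega\cap O\ne\emptyset$.

**Definition 1.2 (Topological normal cone and TMFC)** Let $\varphi$ be $C^1$ near $y\in D$. The point $y$ is *critical* for $\varphi$ if $D\cap\{\varphi<\varphi(y)\}$ is not aspherical at $y$. The *topological normal cone* is the closed cone
$$N_{\rm top}(\bar y,D):=\{-\lim\nabla\varphi_l(y_l)\mid y_l\to\bar y,\ y_l\text{ is critical for }\varphi_l\}.$$
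The *Topological Mangasarian-Fromovitz Condition* (TMFC) holds at $\bar x\in M[F]$ if
$$\lambda\in N_{\rm top}(F(\bar x),D),\quad DF(\bar x)^T\lambda=0\quad\Longrightarrow\quad\lambda=0.$$

**Theorem 1.1 (Characterization of stability)** *Let Assumption A hold, let $\bar x\in M[F]$, and put $r:=\operatorname{rank}DF(\bar x)$. The following hold at $\bar x$.*

*(a) Stability implies TMFC. Conversely, a persistent manifold satisfying TMFC is stable.*

*(b) If $r\le k+2$ or $r\le n-2$, then TMFC implies that $M[F]$ is a persistent manifold. Hence stability is equivalent to TMFC.*

*(c) If $r\le n-1$, then a persistent manifold satisfies TMFC and is therefore stable.*

*In particular, stability is equivalent to TMFC for $n\le k+2$, and all three properties are equivalent for $n\ge m+2$.*

A better choice of cone cannot remove the restriction in (b) altogether.

**Theorem 1.2 (No normal cone works in general)** *For every $d\ge3$ there is a Lipschitz map $G$ from a neighborhood of $0\in\mathbb R^{d+2}$ to $\mathbb R^2$, piecewise linear if $d\ge4$, such that $G(0)=0$ and $D:=\operatorname{gph}G$ has the following properties.*

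*(a) For $F(x)=(x,0)$, TMFC holds at $0$, but $M[F]$ is not stable at $0$.*

*(b) There is no set $N\subset\mathbb R^{d+4}$ such that, for all $n'$ and all $F'\in C^1(\mathbb R^{n'},\mathbb R^{d+4})$ with $F'(0)=0$, stability at $0$ is equivalent to $N\cap\ker DF'(0)^T\subset\{0\}$.*

The classical tools for such questions are Clarke's Implicit Function Theorem [3] and Thom's isotopy lemma [8]. They give sufficient conditions only, and they need Lipschitz or stratified data. Kummer [15] gave an exact condition for Lipschitz implicit functions of square systems.

Our cone is a homotopical analogue of the microsupport of Kashiwara and Schapira [13], which controls cohomology. Vichery [23] and Jubin [12] applied the microsupport to nonsmooth functions and maps. The passage from uniformly contractible fibers to manifolds follows the pattern of Lytchak and Nagano [16].

Section 2 relates TMFC to known conditions and proves Theorem 1.2. Sections 3 and 4 prove Theorem 1.1; from Section 2 they use only the quoted Theorem 2.1.

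Throughout, $\bar y:=F(\bar x)$, $A:=DF(\bar x)$ and $\Lambda:=\ker A^T$. We write $A^+$ for the pseudoinverse and $p:=I-AA^+$ for the orthogonal projection onto $\Lambda$. Maps are continuous. The neighborhoods $U$ and $V$ are taken to be open balls, so small that all sets $\tilde F(V)$ lie in a ball in which $D$ is relatively closed. An ENR is a retract of an open subset of a Euclidean space. By Borsuk's theorem, $D$ is an ENR. A *homology $d$-manifold* is an ENR with the local integral homology of $\mathbb R^d$.

## 2 Relations to known conditions and examples

**Proposition 2.1 (Limiting normals, Clarke's Jacobian and MFC)**

*(i) $N_{\rm top}(\bar y,D)$ contains the limiting normal cone.*

*(ii) If $D=\operatorname{gph}g$ with $g$ locally Lipschitz, then*
$$N_{\rm top}((u,g(u)),D)\subset\{(B^T\mu,-\mu)\mid B\in\partial g(u),\ \mu\in\mathbb R^k\},$$
*where $\partial g$ is Clarke's generalized Jacobian.*

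*(iii) For MPCC, the cone at $(a_i,b_i)_{i\le k}$ consists of all $(\alpha_i,\beta_i)_{i\le k}$ with $\alpha_ia_i=\beta_ib_i=0$ and $\alpha_i\beta_i\ge0$. Thus TMFC is the MFC of [11].*

**Proof.** (i) Local minimizers are critical. Apply [20, Theorem 6.11].

(ii) Put $f(u):=\varphi(u,g(u))$. If $0\notin\partial f(u)$, then $f$ decreases at a uniform rate in some direction near $u$. So $\{f<f(u)\}$ is locally one side of a Lipschitz graph, and is aspherical at $u$. At a critical point the chain rule therefore gives $\nabla_1\varphi+B^T\nabla_2\varphi=0$ for some $B\in\partial g(u)$. Now pass to limits.

(iii) Each factor of $D$ is the graph $a+b=|a-b|$, so (ii) gives one inclusion. Conversely, take a vector as in the statement with $\alpha_i\beta_i>0$ whenever $a_i=b_i=0$. In suitable piecewise linear coordinates on $D$, the function $-\sum(\alpha_ia_i+\beta_ib_i)$ is locally $\sum\pm|u_i|$, summed over these indices. If there are $j$ minus signs, its negative set is a cone homotopy equivalent to $\mathbb S^{j-1}$. So the point is critical. Finally, $N_{\rm top}$ is closed. □

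We shall use the following selection theorem twice.

**Theorem 2.1 (Michael, [18, Theorem 1.2])** *Let $X$ be a finite-dimensional metric space and $Y$ a completely metrizable space. Let $\Gamma:X\rightrightarrows Y$ be lower semicontinuous with nonempty closed values. Suppose that, for each $i$, every neighborhood $O$ of a point of $\Gamma(X)$ contains a neighborhood $O'$ such that, for all $x$, maps $\mathbb S^i\to\Gamma(x)\cap O'$ are null-homotopic in $\Gamma(x)\cap O$. Then every selection on a closed subset of $X$ extends to a neighborhood of that subset. It extends to $X$ if the values are contractible.*

For polyhedral $D$, as in variational inequalities over polyhedra, linear test functions suffice.

**Proposition 2.2 (Polyhedral case)** *Let $D$ be a finite union of convex polyhedra, and let $\xi$ be a linear function. Then $-\nabla\xi\in N_{\rm top}(\bar y,D)$ if and only if $\xi$ has critical points arbitrarily close to $\bar y$.*

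**Proof.** The "if" part is clear. For the converse we may assume that $\bar y=0$, that $D$ is a cone, and that $\xi$ has no critical points.

Subdivide $D$ into simplicial cones on which $\xi$ does not change sign. Write $y=y_0+y_\pm$, where $y_0$ collects the generators on which $\xi$ vanishes and $y_\pm$ those on which it is positive or negative. For a cone $\sigma\subset\{\xi=0\}$ of the subdivision, put
$$L_\sigma:=\{v\in D\mid v=v_-,\ \xi(v)=-1,\ v\text{ and }\sigma\text{ lie in a common cone}\}.$$
At a relative interior point of $\sigma$, the set $D\cap\{\xi<0\}$ is locally a cone homotopy equivalent to $L_\sigma$. Hence all the compact polyhedra $L_\sigma$ are contractible.

For $\xi(y)\le0<t$, let $\sigma(y,t)$ be spanned by the generators whose coefficients in $y_0$ are at least $t$. The mapping $(y,t)\mapsto L_{\sigma(y,t)}$ is lower semicontinuous and has finitely many values. By Theorem 2.1 it has a selection $v(y,t)$ that equals $y_-/|\xi(y)|$ whenever $\xi(y)\le-t$. Let $y_0^t$ arise from $y_0$ by replacing each coefficient $c$ by $\max\{c-t,0\}$. Put $h(y,0):=y$ and, for $t>0$,
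$$h(y,t):=\begin{cases}y_0^t+(t-\xi(y))\,v(y,t),&\xi(y)\le0,\\ h(y_0,t-\xi(y)),&0\le\xi(y)\le t,\\ y_0+(1-t/\xi(y))\,y_+,&\xi(y)\ge t.\end{cases}$$
Then $h$ maps continuously into $D$, with $\xi(h(y,t))=\xi(y)-t$ and $\|h(y,t)-y\|\le Ct$ for some constant $C$.

Let $\|\nabla\varphi(y')-\nabla\xi\|<1/(2C)$. Then $\varphi(h(y,t))\le\varphi(y)-t/2$ for $y$ near $y'$ and small $t$. Fix a small $t_0>0$. The set $\Omega:=D\cap\{\varphi<\varphi(y')\}$ contains $h(y',t_0)$. A sphere in $\Omega$ sufficiently close to $y'$ is moved within $\Omega$ by $h(\cdot,t)$, $0\le t\le t_0$. It is then contracted within $\Omega$ by applying $h(\cdot,t_0)$ to a small contraction in $D$. So $y'$ is not critical for $\varphi$. □

For Theorem 1.2 we construct maps $G$ with two properties. Here $\ell$ denotes the last coordinate of $\mathbb R^{d+2}$.

**(G1)** The fibers $G^{-1}(q)$, $q\ne0$, are $d$-manifolds, but $G^{-1}(0)$ is not a manifold at $0$.

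**(G2)** For each unit vector $\lambda\in\mathbb R^2$ there is a bi-Lipschitz homeomorphism $\Phi$ between neighborhoods of $0$ with $\lambda^TG=\ell\circ\Phi$.

The first example adapts the cone construction of isolated singularities (cf. [2]). The second uses self-similar models of decomposition spaces (cf. [22]).

**Example 2.1 ($d\ge4$, nonstable: cone over a homology sphere)**

Let $C$ be a compact contractible piecewise linear (PL) $d$-manifold such that $\pi_1(\partial C)\ne1$ and $C\times[-1,1]$ is a PL ball. For $d=4$ take Mazur's manifold [17]. For $d\ge5$ take any contractible $C$ with $\pi_1(\partial C)\ne1$ [14] and apply the $h$-cobordism theorem.

Put $Q:=[-1,1]^2$ and identify the PL sphere $\Sigma:=\partial(C\times Q)$ with the boundary of $[-1,1]^{d+2}$. Let $G$ be the positively homogeneous extension of the projection $\Sigma\to Q$. It is piecewise linear. For $q\neq0$, the fiber $G^{-1}(q)$ is homeomorphic to $C$ with an open collar attached. The fiber $G^{-1}(0)$ is the open cone over $\partial C$, which is not a manifold at its vertex. This proves (G1).

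The line $\lambda^\perp$ cuts $Q$ along a segment $I$ into discs $Q_\pm$. The set $\Sigma\cap\{\pm\lambda^TG\ge0\}$ is the closed complement of the PL ball $C\times I$ in the PL sphere $\partial(C\times Q_\pm)$. By Newman's theorem [21, Corollary 3.13] it is a PL ball. Hence a PL homeomorphism of $\Sigma$ carries these two balls onto $\Sigma\cap\{\pm\ell\ge0\}$.

Triangulate so that this homeomorphism is simplicial, the balls are subcomplexes, and $G$ is affine on simplices. If the vertex $v$ goes to $v'$, choose $c_v>0$ with $\ell(c_vv')=\lambda^TG(v)$. Extend $v\mapsto c_vv'$ linearly over each simplicial cone. This gives $\Phi$ as in (G2). □

**Example 2.2 ($d=3$, nonstable: collapsed Whitehead continuum)**

Let $C$ be a solid torus and $s:C\to\operatorname{int}C$ the smooth orientation-preserving embedding that defines the Whitehead continuum $Z=\bigcap_l s^l(C)$. The core of $s(C)$ is null-homotopic in $C$, and $C/Z$ is not a manifold at the image of $Z$ [5, Section 9].

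Put $\sigma(x,t_1):=(s(x),t_1/2)$. Homotopic circles in a 4-manifold are isotopic. So $\sigma(C\times[-1,1])$ lies in the interior of a smooth closed 4-ball $B\subset\operatorname{int}(C\times[-1,1])$. Identify $B$ with the unit ball. By the disc theorem [10, Chapter 8] there is an isotopy $H_\tau$ of $B$, fixed near $\partial B$, with $H_0=\mathrm{id}$ and $H_1(\sigma(b))=b/2$.

On $B':=B\times[-1,1]$ define
$$\sigma'(b,t_2):=(\sigma(b),t_2/2),\qquad\Theta_0(b,t_2):=(H_{\chi(t_2)}(b),t_2),$$
where the smooth cut-off $\chi$ equals $1$ on $[-\frac12,\frac12]$ and $0$ near $\pm1$. Then $\Theta_0$ is the identity near $\partial B'$, and $\Theta_0\circ\sigma'=\frac12\mathrm{id}$. So the maps $2^{-l}\Theta_0\circ\sigma'^{-l}$, defined on $\sigma'^{\,l}(B')\setminus\operatorname{int}\sigma'^{\,l+1}(B')$, fit together to a locally bi-Lipschitz homeomorphism
$$\Theta:B'\setminus(Z\times\{0\})\to B'\setminus\{0\}.$$
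On the left $B'$ is viewed in $C\times\mathbb R^2$, on the right in $\mathbb R^5$. The map $\Theta$ preserves $t_2$ and satisfies $\Theta\circ\sigma'=\frac12\Theta$.

On $\operatorname{int}B'$ put $G:=(t_1,t_2)\circ\Theta^{-1}$ and $G(0):=0$. Since $G(x/2)=G(x)/2$, this map is Lipschitz. Its nonzero fibers are homeomorphic to open subsets of $\operatorname{int}C$. Its zero fiber is homeomorphic to a neighborhood of the singular point of $C/Z$. This proves (G1).

Any rotation $\rho$ of the $(t_1,t_2)$-plane commutes with $\sigma'$. Hence $\Phi:=\Theta\circ\rho\circ\Theta^{-1}$ commutes with $\frac12\mathrm{id}$, and it extends to a bi-Lipschitz homeomorphism near $0$. The function $\ell\circ\Phi$ is the second component of $\rho G$. This proves (G2). □

**Proof of Theorem 1.2.** Fix a unit vector $\lambda\in\mathbb R^2$. Suppose that $\nabla\varphi$ is close to $(0,\lambda)$ at a point of $D$ close to $0$. By (G2), in the coordinates $\Phi$ the function $\varphi(x,G(x))$ is locally the sum of $\ell$ and a function with Lipschitz constant less than $1$. Its level set is therefore a Lipschitz graph, and its strict lower level set is one side of that graph.

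This has two consequences. First, no vector $(0,\lambda)\neq0$ lies in $N_{\rm top}(0,D)$, so TMFC holds for $F$. By (G1), however, the family $F_q(x)=(x,q)$ is not locally trivial at $(0,0)$. This proves (a).

Second, let $F_\lambda(x,\tau):=(x,\tau\mu)$, where $\mu\perp\lambda$ is a unit vector. Small perturbations of $F_\lambda$ locally parametrize hypersurfaces $\{\varphi=0\}$ with $\varphi$ as above. So $M[F_\lambda]$ is a persistent manifold. Since $\ker DF_\lambda(0)^T=\mathbb R(0,\lambda)$, TMFC holds as well, and $M[F_\lambda]$ is stable by Theorem 1.1(a).

A set $N$ as in (b) would thus contain no nonzero vector of $\{0\}\times\mathbb R^2=\ker DF(0)^T$. Then $M[F]$ would be stable, contradicting (a). □

## 3 Sufficiency part

We first show that TMFC makes all perturbed feasible sets retracts, continuously in the parameter. The starting point is a homotopical form of the noncharacteristic deformation lemma [13, Proposition 2.7.2].

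**Lemma 3.1 (Deformation)** *Let $\varphi_s:\mathbb R^m\to\mathbb R$, $s\in[0,1]$, be jointly continuous and nonincreasing in $s$. Put $\Omega_s:=D\cap\{\varphi_s<0\}$. Let $K\subset D$ be compact with $\Omega_1\setminus\Omega_0\subset K$. Suppose that each $\Omega_s$ is aspherical at all points of $K\cap\{\varphi_s=0\}$. Then $\Omega_0\hookrightarrow\Omega_1$ is a weak homotopy equivalence.*

**Proof.** We use the following extension principle.

$(*)$ *Let $\Omega$ be aspherical at all points of a compact set $L$. For all $N$ and $\varepsilon>0$ there is $\eta>0$ with the following property. Let $\Sigma$ be a finite convex cell complex of dimension at most $N$. Let $g:\Sigma\to\mathbb R^m$ send a subcomplex $\Sigma_0$ into $\Omega$, and each other cell into an $\eta$-ball centered in $L$. Then some $g':\Sigma\to\Omega$ agrees with $g$ on $\Sigma_0$ and satisfies $\|g'-g\|<\varepsilon$.*

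To see this, put $\varepsilon_N:=\varepsilon$. By compactness choose $\varepsilon_{i-1}\le\varepsilon_i/2$ such that, for all $y\in L$, the $(i-1)$-spheres in $\Omega\cap B(y,2\varepsilon_{i-1})$ bound in $\Omega\cap B(y,\varepsilon_i/2)$. With $\eta:=\varepsilon_{-1}$, construct $g'$ inductively on the $i$-skeleton, with error less than $\varepsilon_i$.

Now let $f:(\mathbb B^i,\mathbb S^{i-1})\to(\Omega_1,\Omega_0)$, $i\ge0$. Let $J$ be the set of $s$ for which $f$ is homotopic in $\Omega_1$, relative to the boundary, to a map into $\Omega_s$. It is a relatively open interval in $[0,1]$ containing $1$. It suffices to show that $s^*:=\inf J$ belongs to $J$, since then $s^*=0$.

Both $\Omega_{s^*}$ and $\Omega_1$ are aspherical at all points of $L:=K\cap\{\varphi_{s^*}=0\}$. For $\Omega_1$, this follows from the hypothesis where $\varphi_1=0$, and from local contractibility of $D$ where $\varphi_1<0$.

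As $s\downarrow s^*$, the compact sets $K\cap\{\varphi_s\le0\le\varphi_{s^*}\}$ decrease to $L$. We may therefore assume that all values of $f$ outside $\Omega_{s^*}$ are as close to $L$ as we wish. Triangulate $\mathbb B^i$ finely, and let $\Sigma_0$ consist of the simplices mapped into $\Omega_{s^*}$. By $(*)$ there is $f':\mathbb B^i\to\Omega_{s^*}$, close to $f$ and equal to $f$ on $\Sigma_0$.

Apply $(*)$ once more, with $\Omega=\Omega_1$, to the linear homotopy from $f$ to $f'$. This gives a homotopy in $\Omega_1$ relative to $\Sigma_0\supset\mathbb S^{i-1}$. Thus $s^*\in J$. □

Assume now that TMFC holds at $\bar x$. By compactness there are $\kappa,\rho>0$ such that $D\cap\bar B(\bar y,\rho)$ is compact and:

(1) *No $y\in D\cap B(\bar y,\rho)$ is critical for a function $\varphi$ whose gradient at $y$ lies within distance $\kappa$ of a unit vector of $\Lambda$.*

**Lemma 3.2 (Continuous halving of the residual)** *Let $P$ be open in a Euclidean space. Let $y:P\to D$, $q:P\to\Lambda$ and $a:P\to(0,\infty)$ be maps with $\|py-q\|\le a$ and $\bar B(y,4a/\kappa)\subset B(\bar y,\rho)$. Then there is a map $y':P\to D$ with*
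$$\|py'-q\|<a/2,\qquad\|y'-y\|\le4a/\kappa.$$

**Proof.** Choose a $C^1$-function $\theta<\frac12$ with $0\le\theta'\le1$ and $\theta(\tau)=\tau$ for $\tau\le\frac14$. Fix a point of $P$, and put $\nu:=4a/\kappa$,
$$\beta(w):=2-2\|w-y\|^2/\nu^2,\qquad\varphi_s(w):=\|pw-q\|-a\big[(1-s)\theta(\beta(w))+s\beta(w)\big].$$
Then $y\in\Omega_1\subset B(y,\nu)$ and $\Omega_0\subset\{\|pw-q\|<a/2\}$. Moreover, $\Omega_1\setminus\Omega_0$ lies in the compact set
$$K:=\{w\in D\mid a/4\le\|pw-q\|\le a\beta(w)\}.$$
Near $K$ the function $\varphi_s$ is $C^1$. On $K$ its gradient differs from the unit vector $(pw-q)/\|pw-q\|\in\Lambda$ by at most $4a/\nu=\kappa$. By (1) and Lemma 3.1, $\Omega_0\hookrightarrow\Omega_1$ is a weak equivalence. So the space of paths in $\Omega_1$ from $y$ to $\Omega_0$ is nonempty and weakly contractible.

As the point of $P$ varies, these path spaces are the fibers of a map $E\to P$. Here $E$ is an open subset of the pullback by $y$ of the path fibration of $D$. Hence $E\to P$ is a microfibration, that is, homotopies of discs can be lifted for a short time.

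A microfibration with weakly contractible fibers is a Serre fibration [24, Lemma 2.2]. Since $P$ is a CW complex and the fibers are weakly contractible, there is a section. Let $y'$ be the endpoint of the selected path. □

**Theorem 3.1 (Retractions under TMFC)** *If TMFC holds at $\bar x$, then there are neighborhoods $V$ of $\bar x$ and $U$ of $F$ such that every family in $U$ admits a map $R:T\times V\to\mathbb R^n$ with*
$$R_t(x)\in M[F_t],\qquad R_t(x)=x\ \text{ if }x\in M[F_t],\qquad R_t(x)-x\perp\ker A.$$

**Proof.** We perform the Lyusternik-Graves iteration continuously. Put $c:=(1+\|A^+\|)(1+4/\kappa)$. Choose $U$ and a ball $V_1$ about $\bar x$ so that $\|D\tilde F-A\|\le1/(4c)$ on $V_1$ for all $\tilde F\in U$.

Suppose that $x\in V_1$ and $y\in D$ depend continuously on a point of $T\times V$, and put $e:=F_t(x)-y$. On the open set $\{e\ne0\}$ apply Lemma 3.2 with $q=pF_t(x)$ and $a=\|e\|$. Extend $y'$ continuously by $y'=y$ on $\{e=0\}$. Set
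$$x':=x-A^+(F_t(x)-y').$$
Then $\|x'-x\|+\|y'-y\|\le c\|e\|$. The new residual is
$$F_t(x')-y'=p(F_t(x)-y')+\big[F_t(x')-F_t(x)-A(x'-x)\big],$$
and its norm is at most $\frac12\|e\|+\frac14\|e\|$.

Start from $x\in V$ and $y:=\varrho(F_t(x))$, where $\varrho$ is a neighborhood retraction onto $D$. If $V$ and $U$ are small, the starting point is uniformly close to $(\bar x,\bar y)$ and the initial residual $e_0$ is uniformly small. The total displacement is at most $4c\|e_0\|$. So all steps are admissible, and the iteration converges uniformly. The limit of the $x$-components is $R_t(x)$. □

We record a consequence. Let $(t_0,x_0)\in\mathcal M$. Then $R_t(x_0)\to x_0$ as $t\to t_0$, and the maps
$$(x,\tau)\mapsto R_t((1-\tau)x+\tau x_0)\tag{2}$$
contract small pieces of $M[F_t]$ near $x_0$ within small pieces, uniformly for $t$ near $t_0$.

**Lemma 3.3 (Local homology)** *Let $X\subset\mathbb R^j\times\mathbb R^N$ be a retract of an open set under a retraction $(t,x)\mapsto(t,R_t(x))$. Let $X_0$ be its fiber over $t_0$, and let $x_0\in X_0$. Then*
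$$H_{i+j}(X,X\setminus\{(t_0,x_0)\})\cong H_i(X_0,X_0\setminus\{x_0\})\quad\text{for all }i.$$
*In Theorem 3.1, the total set of every $j$-parameter family in $U$ is a homology $(d+j)$-manifold. This includes $j=0$.*

**Proof.** Near $(t_0,x_0)$ consider the maps
$$\mathbb R^j\times X_0\to X,\ (t,x)\mapsto(t,R_t(x)),\qquad X\to\mathbb R^j\times X_0,\ (t,x)\mapsto(t,R_{t_0}(x)).$$
Retracted linear homotopies join both compositions to the identity. All these maps and homotopies preserve $t$ and fix the fiber over $t_0$ pointwise. They therefore preserve the complement of $(t_0,x_0)$, and the formula follows.

For $\tilde F\in U$ consider the family $\tilde F-q$, with $q\in\mathbb R^m$ small. The map $(q,x)\mapsto(x,\tilde F(x)-q)$ identifies its total set with an open subset of the $(d+m)$-manifold $\mathbb R^n\times D$. By the formula, $M[\tilde F]\cap V$ is a homology $d$-manifold. A second application gives the claim for all families. □

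The next result combines work of Ungar, of Dyer and Hamstrom [7], and the $\alpha$-approximation theorem of Chapman and Ferry [1] with its low-dimensional versions.

**Theorem 3.2 (Bundle recognition, cf. [16, Theorems 4.5 and 4.8])** *Let $\pi$ be an open surjection from a compact ENR $E$ onto a closed ball, with all fibers closed $d$-manifolds. Suppose that every neighborhood $O$ of a point of $E$ contains a neighborhood $O'$ such that each nonempty set $\pi^{-1}(t)\cap O'$ is contractible in $\pi^{-1}(t)\cap O$. Then $\pi$ is a locally trivial fiber bundle.*

**Proposition 3.1 (Stability of persistent manifolds under TMFC)** *If TMFC holds at $\bar x$ and $M[F]$ is a persistent manifold at $\bar x$, then $M[F]$ is stable at $\bar x$.*

**Proof.** Choose $U$ and $V$ that serve both for Theorem 3.1 and for the manifold property. Take a family in $U$ and a point $(t_0,x_0)\in\mathcal M$. Choose an open set $O\subset V$ containing $x_0$ with $O\cap M[F_{t_0}]\cong\mathbb R^d$. Let $\chi$ be a cut-off with compact support in $O$ and equal to $1$ near $x_0$. Put
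$$F'_t:=F_{t_0}+\chi\cdot(F_t-F_{t_0}).$$
This is a family in $U$ for $t$ near a small closed ball $B$ about $t_0$.

Outside $B\times\operatorname{supp}\chi$, the set $\{(t,x)\in B\times O\mid F'_t(x)\in D\}$ coincides with $B\times(O\cap M[F_{t_0}])$. Add the point at infinity of $O$ to every fiber. We obtain a compact ENR $E$ over $B$ whose fibers are closed $d$-manifolds.

Near the added points, $E$ is a product. At the other points, the hypotheses of Theorem 3.2 follow from Theorem 3.1 and (2). So $E\to B$ is a bundle. Near $(t_0,x_0)$ it coincides with $\mathcal M\to T$. □

**Corollary 3.1 (Compact feasible sets)** *Let $D$ be closed, and let $M[F]$ have a compact neighborhood $K$. Suppose that the hypotheses of Proposition 3.1 hold at every feasible point. Then $M[\tilde F]\cap K$ is homeomorphic to $M[F]$ for all $\tilde F$ near $F$.*

**Proof.** Cover $M[F]$ by finitely many neighborhoods $V\subset K$ as above. For $\tilde F$ near $F$, they cover all sets $M[F+t(\tilde F-F)]\cap K$, $t\in[0,1]$. Apply Theorem 3.2. □

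It remains to recognize manifolds. An ENR has the property $\mathrm{DD}(a,b)$ if any two maps into it, from compact polyhedra of dimensions at most $a$ and $b$, can be approximated by maps with disjoint images. It is equivalent to require this for cells, since pairs of simplices can be treated one at a time.

**Theorem 3.3 (Manifold recognition)**

*(i) Homology manifolds of dimension at most $2$ are manifolds (cf. [16, Theorem 2.4]).*

*(ii) (Daverman [4]) Homology manifolds of dimension at least $3$ have $\mathrm{DD}(1,1)$. If an ENR $X$ has $\mathrm{DD}(1,1)$, then $X\times\mathbb R$ has $\mathrm{DD}(1,2)$. If $X$ has $\mathrm{DD}(1,2)$, then $X\times\mathbb R$ has $\mathrm{DD}(2,2)$.*

*(iii) (Quinn [19]; Edwards, see [5]) Connected homology manifolds of dimension at least $5$ have an integer index. It is unchanged on passing to connected open subsets, multiplicative under products, and equal to $1$ for manifolds. Such a space is a manifold if it has index $1$ and $\mathrm{DD}(2,2)$.*

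Perturbed feasible sets need not be products, so we need a fibered version of (ii). The slicing argument below is in the spirit of [6].

**Lemma 3.4 (Disjoint discs from slices)** *Let $Z\subset\mathbb R^N\times\mathbb R$ be a retract of an open set under a retraction $R$ that preserves the last coordinate $z$. Let $a\in\{1,2\}$. Suppose that every level $Z_c\subset\mathbb R^N$ has $\mathrm{DD}(1,1)$ and that every $Z_c\times\mathbb R$ has $\mathrm{DD}(a,2)$. Then $Z$ has $\mathrm{DD}(a,2)$.*

**Proof.** Let $f:P=P_1\sqcup P_2\to Z$, with $\dim P_1\le a$ and $\dim P_2\le2$. Call a map *separating* if the parts of its domain belonging to $P_1$ and $P_2$ have disjoint images. After approximating and retracting, we may assume that $\zeta:=z\circ f$ is PL and takes distinct values at the vertices. Then each $P^c:=\zeta^{-1}(c)$ has dimension at most $1$.

*Step 1: separation near one level.* Approximate $f|_{P^c}$ by a separating map into the level $c$. Extend the $\mathbb R^N$-valued displacement to $P$ with the same bound, and apply $R$. The result is close to $f$, has last coordinate $\zeta$, and is separating over an interval about $c$.

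By compactness we obtain $c_0<\dots<c_L$, none a vertex value, with $\zeta(P)\subset(c_0,c_L)$. We also obtain maps $f_1,\dots,f_L$ of the kind just described, such that $f_l$ is separating over a neighborhood of $[c_{l-1},c_l]$. It remains to join $f_l$ to $f_{l+1}$ near $c:=c_l$.

*Step 2: a junction in the product.* Let $g_\tau:P^c\to Z_c$, $\tau\in[-1,1]$, be the retracted linear homotopy from $f_l|_{P^c}$ to $f_{l+1}|_{P^c}$. Put
$$H(\xi,\tau):=(g_\tau(\xi),\tau)\in Z_c\times\mathbb R.$$
The images of the two parts meet only for $\tau$ in a compact subset of $(-1,1)$. Approximate $H$ by a separating map and, using the retraction, interpolate back to $H$ near $\tau=\pm1$. If the approximation is close enough, the resulting map $H'=(g',\tau')$ is separating. It equals $H$ near $\tau=\pm1$, and $|\tau'|<1$ whenever $|\tau|<1$.

*Step 3: transfer to $Z$.* Using a fixed trivialization of $\zeta$ near $c$, identify $\zeta^{-1}[c-\eta,c+\eta]$ with $P^c\times[-1,1]$, so that $\zeta=c+\eta\tau$. On this set use the map
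$$R(g'+b_\eta,\ c+\eta\tau').$$
Here $b_\eta$ is affine in $\tau$, and is chosen so that the map agrees with $f_l$ at $\tau=-1$ and with $f_{l+1}$ at $\tau=1$.

As $\eta\to0$, we have $b_\eta\to0$ uniformly. So, after replacing the last coordinate by $(z-c)/\eta$, the map converges uniformly to $H'$. For small $\eta$ it is therefore separating and close to $f$. It sends points with $|\tau|<1$ into the open slab $|z-c|<\eta$. Hence all pieces combine to a separating approximation of $f$. □

**Proposition 3.2 (TMFC yields manifolds)** *Let TMFC hold at $\bar x$, and let $r\le k+2$ or $r\le n-2$. Then $M[F]$ is a persistent manifold at $\bar x$.*

**Proof.**

*Case (a): $r\le k+2$.* Let $F^0(u):=F(\bar x+u)$ for $u\in(\ker A)^\perp$. This system has the same space $\Lambda$, so it satisfies TMFC. By Lemma 3.3, its perturbed feasible sets are homology manifolds of dimension $r-k$; in particular, $r\ge k$. By Theorem 3.3(i) they are manifolds. By Proposition 3.1, $M[F^0]$ is stable.

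Let $\tilde F$ be near $F$. After a fixed cut-off, the maps $u\mapsto\tilde F(\bar x+u+z)$, with $z\in\ker A$ small, form a family near $F^0$. In a fixed neighborhood of $\bar x$, its total set is $M[\tilde F]$. There, $M[\tilde F]$ is locally the product of an $(r-k)$-manifold and $\mathbb R^{n-r}$.

*Case (b): $k+3\le r\le n-2$.* Now $d\ge5$. Take $U,V$ from Theorem 3.1, and put $M:=M[\tilde F]\cap V$ for $\tilde F\in U$. This is a homology $d$-manifold. We check the two conditions of Theorem 3.3(iii).

Choose orthonormal coordinates $(u,z_1,z_2)$ whose last two axes lie in $\ker A$. The retraction onto $M$ preserves $z_1$ and $z_2$. By Lemma 3.3, the slices with $z_1,z_2$ fixed are homology manifolds of dimension $d-2\ge3$. Theorem 3.3(ii) and Lemma 3.4 with $a=1$ show that the slices with only $z_1$ fixed have $\mathrm{DD}(1,2)$. The same results with $a=2$ then show that $M$ has $\mathrm{DD}(2,2)$.

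To compute the index, consider the family
$$F_q:=\tilde F-\max\{q_1,0\}\,q,$$
with $q$ in a small ball of $\mathbb R^m$. Its total set $\mathcal M$ is a homology manifold. Over $\{q_1>0\}$ it is locally homeomorphic to $\mathbb R^n\times D$, because $q\mapsto q_1q$ is a local diffeomorphism there. Over $\{q_1\le0\}$ it is a product with fiber $M$.

Let $M_0$ be a component of $M$, and let $x_0\in M_0$. The component of $\mathcal M$ through $(0,x_0)$ contains an open copy of $\mathbb R^m\times M_0$. It also contains the manifold points $(q,R_q(x_0))$ with $q$ small and $q_1>0$. Hence $M_0$ has index $1$, and so it is a manifold. □

## 4 Necessity part

We shall use the following remark on germs.

(3) *Given $U$ and $V$, every $C^1$-germ $G$ at a point $x'$, with $(x',G(x'),DG(x'))$ sufficiently close to $(\bar x,\bar y,A)$, is the germ at $x'\in V$ of a member of $U$.*

Indeed, let $L$ be the first-order Taylor polynomial of $G-F$ at $x'$, and let $\chi_\varepsilon$ be a standard cut-off of radius $\varepsilon$ about $x'$. Then $F+\chi_1L+\chi_\varepsilon(G-F-L)$ works for small $\varepsilon$. One further cut-off realizes any germ of a family through $G$ by a family in $U$.

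Call a family *regular at* $(t_0,x_0)\in\mathcal M$ if the following holds. For each $i\ge-1$ and each neighborhood $O$ of $x_0$ there is a neighborhood $O'$ of $x_0$ such that, for all $t$ near $t_0$, maps $\mathbb S^i\to M[F_t]\cap O'$ extend to maps $\mathbb B^{i+1}\to M[F_t]\cap O$. By (2), retractions as in Theorem 3.1 imply regularity. A *$C^1$-family* is a family that is $C^1$ in $(t,x)$.

**Lemma 4.1 (Regularity implies TMFC)** *Suppose that, for some $U$ and $V$, every $C^1$-family in $U$ is regular at every point of its total set. Then TMFC holds at $\bar x$.*

**Proof.** Let $\lambda\in\Lambda$ be a unit vector. Let $y'\in D$ be close to $\bar y$, let $\nabla\varphi(y')$ be close to $\lambda$, and let $\varphi(y')=0$. We must show that $y'$ is not critical.

The map
$$\Theta(y):=y-y'+\big(\varphi(y)-\lambda^T(y-y')\big)\lambda$$
is a local diffeomorphism at $y'$ with derivative close to $I$, and $\lambda^T\Theta=\varphi$. By (3), the family
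$$F_q(x):=\Theta^{-1}(A(x-\bar x)+q),\qquad q\in\Lambda,$$
is regular at all points of its total set near $(0,\bar x)$. Note that $\varphi(F_q(x))=\lambda^Tq$.

Near $(0,\bar x)$, apply Theorem 2.1 to the mapping that assigns to $(q,x)$ the fiber of $\mathcal M$ over $q$, with the identity as a selection on $\mathcal M$. This gives local retractions $R_q$ onto $M[F_q]$, continuous in $q$. For $y$ near $y'$ put
$$q:=p\Theta(y),\qquad\varrho(y):=F_q\big(R_q(\bar x+A^+\Theta(y))\big).$$
Then $\varrho$ is a local retraction onto $D$, and $\varphi\circ\varrho=\varphi$.

In the coordinates $\Theta$, the set $\{\varphi<0\}$ is a half-space, so it is aspherical at $y'$. Applying $\varrho$ shows that $D\cap\{\varphi<0\}$ is aspherical at $y'$ too. □

Thus, without any restriction on the rank, TMFC is equivalent to the existence of the retractions in Theorem 3.1.

**Proposition 4.1 (Stability implies TMFC)** *If $M[F]$ is stable at $\bar x$, then TMFC holds at $\bar x$.*

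**Proof.** For $\tilde F\in U$, the total set of the family $\tilde F-q$ is a manifold. By stability it is locally a product with fiber $M[\tilde F]\cap V$. So this fiber is locally contractible. Local triviality now implies that every family in $U$ is regular, and Lemma 4.1 applies. □

In the last proposition, no relation between different perturbed feasible sets is assumed.

**Proposition 4.2 (Persistent manifolds satisfy TMFC)** *If $\ker A\ne\{0\}$ and $M[F]$ is a persistent manifold at $\bar x$, then TMFC holds at $\bar x$.*

**Proof.** Choose coordinates $x=(u,z)\in\mathbb R^{n-1}\times\mathbb R$ with $\bar x=0$ and $Ae_n=0$. By (3), the feasible set of every germ whose 1-jet is close to that of $F$ is a $d$-manifold germ. The feasible set of the linearization of $F$ contains the $z$-axis, so $d\ge1$.

The system $u\mapsto F(u,0)$ has the same space $\Lambda$. By Lemma 4.1 it suffices to show that every $C^1$-family $G_t(u)$ near this system is regular at each point $(t_0,u_0)$ of its total set with $u_0$ near $0$.

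*Step 1: reduction to one parameter.* Suppose that regularity fails along a sequence $t_l\to t_0$. After passing to a rapidly convergent subsequence, there is a $C^1$-curve $w$ with $w(0)=t_0$, $w'(0)=0$ and $w(2^{-l})=t_l$. By (3), the set
$$Y:=\{(u,z)\mid G_{w(z)}(u)\in D\}$$
is a $d$-manifold near $(u_0,0)$. We claim that
$$\pm e_n\notin N_{\rm top}((u_0,0),Y).\tag{4}$$
This is TMFC for the constraint $(u,0)\in Y$. By Theorem 3.1, it implies that the slices of $Y$ form a regular family in $z$ near $(u_0,0)$. That contradicts the choice of the $t_l$. So it remains to prove (4).

*Step 2: doubling a lower level set.* Suppose that a point $y_1=(u_1,z_1)\in Y$ close to $(u_0,0)$ is critical for a function with gradient close to $\pm e_n$. Locally, the strict lower level set of this function is $\{z>\psi(u)\}$ or $\{z<\psi(u)\}$, where $\psi$ is $C^1$ and $\nabla\psi(u_1)$ is small. The two cases are symmetric, and we treat the first.

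Put $\Omega:=Y\cap\{z>\psi(u)\}$. There are $i\ge-1$, a neighborhood $O$ of $y_1$, and maps $f_l:\mathbb S^i\to\Omega$ converging uniformly to $y_1$, none of which bounds in $\Omega\cap O$.

The images of the $f_l$, together with $y_1$, form a compact set on which $z-\psi(u)$ vanishes only at $y_1$. So there is a smooth function $h(u)\ge0$, vanishing only at $u_1$, with $z-\psi(u)>h(u)$ on all these images. Define
$$\Pi(u,s):=(u,\ \psi(u)+h(u)+s^2),\qquad Y':=\Pi^{-1}(Y),\qquad o:=(u_1,0).$$
Since $w'(z_1)$ is small, (3) applies to the germ defining $Y'$. Hence $Y'$ is a $d$-manifold near $o$. Moreover,
$$\Pi(o)=y_1,\qquad\Pi(Y'\setminus\{o\})\subset\Omega.$$
As $d\ge1$, the point $o$ is not isolated in $Y'$. This excludes $i=-1$. For $i\ge0$, the $f_l$ lift to maps $f'_l:\mathbb S^i\to Y'\cap\{s>0\}$ that converge to $o$.

*Step 3: contraction.* Identify a neighborhood of $o$ in $Y'\cap\Pi^{-1}(O)$ with $\mathbb R^d$, so that $o=0$. Take a short path in $Y'$ from $o$ to another point, and replace its coordinate $s$ by $-|s|$. This gives a path $\gamma$ in the chart and in $\{s\le0\}$, with $\gamma(0)=0\ne\gamma(1)$.

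The path misses the image of $f'_l$. So, for large $l$, the homotopy $f'_l-\gamma(\tau)$ stays in $\mathbb R^d\setminus\{0\}$. It ends in a small ball about $-\gamma(1)$ that does not contain $0$. Hence $f'_l$ is null-homotopic in $\mathbb R^d\setminus\{0\}$. Applying $\Pi$, we see that $f_l$ bounds in $\Omega\cap O$. This contradiction proves (4). □

**Proof of Theorem 1.1.** Part (a) consists of Propositions 4.1 and 3.1. Part (b) follows from (a) and Proposition 3.2. Part (c) follows from (a) and Proposition 4.2. The final statement holds because $r\le\min\{m,n\}$. □

For general $D$, the sufficiency of TMFC is thus proved for $r\le k+2$ and for $r\le n-2$, and it can fail for $r=n\ge k+3$. We do not know whether it holds for $r=n-1\ge k+3$.
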